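# ON THE UNIFORM ERROR OF NESTED FRACTILE ESTIMATES UNDER NORMAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

A Lipschitz conditional quantile function is estimated from $N$ observations by sorting $h$ covariates, one after another, into groups of equal size. For certain normal copulas with correlations of order $h^{-1/2}$, no order of sorting and no choice of the numbers of groups improves on the uniform rate $N^{-1/(2+D)-o(1)}$, where $D$ is exponential in $h$, although the minimax rate has $D\le 2h$. For a bivariate normal copula, with equal numbers of groups and group sizes of larger order than $\log N$, uniform consistency is guaranteed exactly when $\rho^2<1/2$.

## 1. Introduction.

Let $Y$ be observed together with covariates $X_1,\ldots,X_h$ in $[0,1]$, and let $\phi_p(x)$ be the conditional $p$-quantile of $Y$. Developing the fractile analysis of Mahalanobis [15], Bhattacharya [2] estimated $\phi_p$ as follows. The sample is cut into $k$ equal groups according to $X_1$, each of these into $k$ equal groups according to $X_2$, and so on. A sample quantile of $Y$ is then taken in each final group. He proved uniform convergence for $h=1$ and asserted it, without proof, for all $h$. Essentially the same partition is known from the work of Gessaman [10].

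Later results on partitions of this kind follow two lines. For integrated error, Lugosi and Nobel [14] and Nobel [17] give consistency theorems which need no regularity of the covariate distribution. For uniform error, conditions are placed on the cells. They must shrink in Chaudhuri and Loh [7], be quasi-uniform in Cattaneo, Feng and Shigida [5], and be regular in shape in Bettinger, Portier and Saumard [1]. The closest negative results concern trees with cuts chosen from the responses (Cattaneo, Klusowski and Tian [6]) or at random [1]. We know of no earlier lower bound which measures what dependence among the covariates costs the nested scheme in uniform error.

We study that cost when the covariates have a normal copula with nonsingular correlation matrix $\Sigma$. The scheme is allowed any order of sorting and any numbers of groups $k_1,\ldots,k_h$, these being the same in all cells. Rates refer to Lipschitz $\phi_p$ under assumption (iii) below, with $h$ and $\Sigma$ fixed as $N\to\infty$. They are written $N^{-1/(2+D)+o(1)}$, and $D$ is called the exponent.

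The main result, in section 5, is that for $0<\theta\le1/6$ and large $h$ there are matrices $\Sigma$, with all correlations equal to $\pm\theta/\sqrt h$ and all eigenvalues within $3\theta$ of 1, for which every version of the scheme has

$$D\ \ge\ \exp(c\,\theta^4h).$$

Here $c$ is a small absolute constant. The bound holds even if the order and the $k_j$ are chosen with knowledge of the data and of $\phi_p$. The minimax exponent for the same matrices is at most $h/(1-3\theta)$.

Exponential growth is the worst possible for such matrices, since section 4 shows that $D\le h^2/\det\Sigma$ can always be attained. That section also finds the exact exponent for autoregressive correlations $\rho\ge1/\sqrt2$ sorted in their natural order. It shows further that the original estimate, with $h=2$, can be inconsistent as soon as $\rho^2\ge1/2$. Thus the assertion on uniform convergence in the last section of [2] is false as it stands. The tests of [2] are not considered here.

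In section 6 the minimax exponent is found for every $\Sigma$. It is attained by a nested partition whose final groups are still equal, but whose intermediate groups are not.

## 2. Model, assumptions and notations.

Fix $h\ge2$ and $0<p<1$. Let $G_x$ be the conditional distribution function of $Y$ given $X=x$, let $\phi_p(x)$ be its $p$-quantile, and let $\Phi$ be the standard normal distribution function. Distances in $[0,1]^h$ are taken in the maximum norm. The assumptions are these.

(i) $X_j=\Phi(Z_j)$, where $Z$ is normal with mean zero and nonsingular covariance matrix $\Sigma$ having unit diagonal.

(ii) Every $G_x$ is continuous and strictly increasing on its range of support. The function $\phi_p$ is continuous on $[0,1]^h$, with modulus of continuity $\omega$. Moreover $w(\eta)=\sup_x\max_\pm|\phi_{p\pm\eta}(x)-\phi_p(x)|$ tends to zero with $\eta$.

(iii) (For rates only.) $\omega(\delta)\le\delta$ for all $\delta$, and $w(\eta)\le M\eta$ for $\eta\le1/M$.

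The constant $M$ is fixed, and is so large that $1/M<\min(p,1-p)$ and that normal $G_x$ of unit variance are admitted.

Assumptions (i) and (ii) imply those of [2]. In particular, each $X_j$ has a continuous and strictly increasing distribution function given its predecessors. (For conditioning values on the boundary, a null set, take the uniform distribution. No continuity in the conditioning values is assumed in [2].)

The lower bounds for the nested scheme use a single distribution for each $\Sigma$. It is denoted by $P_0$, and is given by (i) and

$$Y=(X_1+\cdots+X_h)/h+\xi ,$$

where $\xi$ is standard normal and independent of $X$. It satisfies (i)–(iii).

A *nested partition* of type $(k_1,\ldots,k_h)$ is defined as follows. The cube is the only cell of level 0. Each cell of level $j-1$ is divided into $k_j$ *children*, the cells of level $j$, by cutting its $j$-th side into intervals. When another order of sorting is used, the covariates are renumbered accordingly. Put

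$$K_j=k_1\cdots k_j,\qquad K=K_h,\qquad R_j=(2\log K_j)^{1/2},\qquad R_0=0,$$

and let $\Delta$ be the longest side of a cell of level $h$. A *corner cell* is one reached by taking either the lowest or the highest child at every level.

A *plan* $\pi$ consists of an order of sorting and positive integers $n,k_1,\ldots,k_h$. From $N=nK$ independent observations it forms the nested partition, cut at order statistics as in [2], in which each cell of level $j$ holds $N/K_j$ observations. On each final cell, the estimate $f_\pi$ is the order statistic of rank $\max(1,[np])$ among the $n$ responses. Its error is

$$d_\pi=\sup_x|f_\pi(x)-\phi_p(x)| .$$

The plans of [2] have $k_1=\cdots=k_h$ and $n\ge K^\gamma$ with $\gamma>0$, so that $n/\log N\to\infty$.

For a given $\Sigma$, we say that a sequence of estimates, using at most $N$ observations, *attains the exponent* $D$ if for every $\zeta>0$ its uniform error is at most $N^{-1/(2+D)+\zeta}$ with probability tending to one, uniformly under (i)–(iii). We say that a set of orders *requires the exponent* $D$ if for every $\zeta>0$

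$$P_0\Big[\min_\pi d_\pi\le N^{-1/(2+D)-\zeta}\Big]\longrightarrow0, \tag{1}$$

the minimum being over all plans of sample size $N$ with an order in that set.

Let $\mu$ be the distribution of $X$ and $\mu_N$ the empirical distribution. Cells will often be described in the coordinates $Z_j$, and their boundaries, being null, are ignored. We use the bound $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$, and the following three known theorems.

**Theorem (Hoeffding [12]).** If $T$ is a sum of $m$ independent variables with values in $[0,1]$, then for $a>0$ each of $P[T-ET\ge a]$ and $P[T-ET\le-a]$ is at most $e^{-2a^2/m}$.

**Theorem (Vapnik and Chervonenkis; see [4, Theorem 5.1]).** For $u>0$, the probability that $\mu(Q)-\mu_N(Q)>u\sqrt{\mu(Q)}$ for some box $Q$ with sides parallel to the axes is at most $4(2N+1)^{2h}e^{-Nu^2/4}$. The same holds with $\mu$ and $\mu_N$ interchanged.

**Theorem (Füredi and Komlós [8]).** Let $S$ be a symmetric $h\times h$ matrix with zero diagonal and independent symmetric signs above the diagonal. Its operator norm satisfies $P[\|S\|\le3\sqrt h]\to1$ as $h\to\infty$.

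## 3. The error of $f_\pi$ and the size of its cells.

We first reduce the problem to one about non-random partitions. Call a nested partition *balanced* if

$$\frac1{2K_j}\le\mu(C)\le\frac2{K_j}\quad\text{for every cell } C \text{ of level } j,\quad j=1,\ldots,h. \tag{2}$$

**Lemma 1.** There is a constant $A=A(h)$ such that, with probability at least $1-N^{-2}$, every box $Q$ with $\max(\mu(Q),\mu_N(Q))\ge A\log N/N$ satisfies $\frac12\mu_N(Q)\le\mu(Q)\le2\mu_N(Q)$. On this event all plans of sample size $N$ with $n\ge A\log N$ give balanced partitions.

**Proof.** Take $u^2=A\log N/(4N)$ in the theorem of Vapnik and Chervonenkis, with $A$ large. If $m$ is the larger of $\mu(Q)$ and $\mu_N(Q)$, the two differ by at most $u\sqrt m\le m/2$. ∎

Consider a balanced partition with $\Delta<1/2$, and put

$$t=-\Phi^{-1}(\Delta)>0 .$$

In every cell of level $j-1$, the lowest child lies in $\{Z_j\le-t\}$ and the highest in $\{Z_j\ge t\}$. Also $1/(2K_1)\le\Delta\le\frac12e^{-t^2/2}$. Hence

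$$R_j\ge R_1\ge t,\qquad\text{and}\qquad t^2\sim2\log(1/\Delta)\ \text{ as }\Delta\to0. \tag{3}$$

The next lemma repeats the argument of [2, Lemma 4].

**Lemma 2.** Assume (ii). Let the cube be divided, using the covariates only, into boxes which hold $n$ observations each and whose longest side is $\Delta$. Suppose that $\eta=(2\log N/n)^{1/2}+1/n<\min(p,1-p)$. With probability at least $1-2N^{-3}$, the cellwise order statistic of rank $[np]$ has uniform error at most $\omega(\Delta)+w(\eta)$.

**Proof.** Condition on the covariates. For a cell $C$ let $a=\inf_C\phi_p-w(\eta)$ and $b=\sup_C\phi_p+w(\eta)$. Then $G_x(a)\le p-\eta$ and $G_x(b)\ge p+\eta$ on $C$. If the order statistic is outside $(a,b]$, then the number of responses not exceeding $a$, or the number not exceeding $b$, deviates from its mean in a specified direction by at least $n\eta-1=(2n\log N)^{1/2}$. By Hoeffding's theorem each event has probability at most $N^{-4}$. There are at most $N$ cells. ∎

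**Lemma 3.** (a) Under $P_0$, $d_\pi\ge\Delta/(2h)$.

(b) Let $D>0$. Suppose that $\liminf R_h^2/t^2\ge D$ along every sequence of balanced partitions with $\Delta\to0$ whose orders lie in a given set. Then that set requires the exponent $D$.

**Proof.** On a cell with a side of length $\Delta$, the function $\phi_p$ varies by at least $\Delta/h$ while $f_\pi$ is constant. This gives (a).

For (b), put $u=N^{-1/(2+D)-\zeta}$. Consider first a plan with $n\le N^{2/(2+D)}$, and its cell containing the origin. Condition on the covariates and on the deviations of the responses in this cell from their average. Then $f_\pi(0)$ is normal with variance $1/n$, so that

$$P_0[d_\pi\le u]\le u\sqrt n\le N^{-\zeta}.$$

Each $k_j$ divides $N$, and $N$ has $N^{o(1)}$ divisors. So there are $N^{o(1)}$ plans, and the total probability for these plans tends to zero.

The remaining plans have $K\le N^{D/(2+D)}$. For large $N$ they are all balanced on the event of lemma 1. If one of them has $d_\pi\le u$ on this event, there is a balanced partition with $\Delta\le2hu$ and

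$$\frac{\log K}{\log(1/\Delta)}\le\frac{D}{1+\zeta(2+D)}+o(1).$$

By (3) and the hypothesis, such partitions exist for only finitely many $N$. ∎

We next need upper and lower bounds for normal probabilities. For $0\le r<1$ define

$$q_r(u,v)=\Big(\frac{u^2+2ruv+v^2}{1-r^2}\Big)^{1/2}.$$

This is a norm on the plane. For $u,v\ge0$ it increases strictly in each argument, and

$$\frac{u+rv}{\sqrt{1-r^2}}\le q_r(u,v)\le\frac{u+v}{\sqrt{1-r^2}}. \tag{4}$$

Let $\Sigma_j$ be the covariance matrix of $(Z_1,\ldots,Z_j)$. From now on, $O(1)$ stands for a quantity bounded in terms of $\Sigma$ alone. The use of the nearest point to estimate the normal probability of an orthant, here and in section 5, is classical; see Hashorva and Hüsler [11].

**Lemma 4.** (a) If $U,V$ are jointly normal standard variables with correlation at least $r$, and $u,v\ge0$, then

$$P[U\ge u,\ V\le-v]\le\tfrac12e^{-q_r(u,v)^2/2}.$$

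(b) Let $C$ be a corner cell of level $j$ in a balanced partition, regarded as a set of values of $(Z_1,\ldots,Z_j)$. Every point $z$ of its closure satisfies $(z'\Sigma_j^{-1}z)^{1/2}\ge R_j-O(1)$.

**Proof.** (a) Let $s=u^2+2ruv+v^2$. The case $s=0$ is trivial. Otherwise, the centered normal variable $(u+rv)U-(v+ru)V$ is at least $s$ on the event, and its variance is at most $(1-r^2)s$.

(b) Put $y=(z'\Sigma_j^{-1}z)^{1/2}$. The cell contains $z+E$, where $E$ is the part of the ellipsoid $\{e:e'\Sigma_j^{-1}e\le1\}$ lying in a suitable open orthant. Hence

$$2e^{-R_j^2/2}\ge\mu(C)\ge a\,e^{-(y+1)^2/2},$$

with $a>0$ depending only on $\Sigma$. The assertion follows. ∎

Let $r_j$ be the multiple correlation of $Z_j$ on $Z_1,\ldots,Z_{j-1}$, with $r_1=0$. Put $\sigma_j=(1-r_j^2)^{1/2}$, so that $\det\Sigma=\sigma_1^2\cdots\sigma_h^2$. Inequality (6) below is a weak form of the reverse hypercontractive inequality of Borell [3], in the version for sets given by Mossel et al. [16]. We prove it directly.

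**Lemma 5.** Let $v\ge0$. A balanced partition has $\Delta\le2e^{-v^2/2}$ whenever

$$R_j\ge q_{r_j}(R_{j-1}+2,\,v)+2,\qquad j=1,\ldots,h. \tag{5}$$

**Proof.** First sides have length at most $2/K_1\le2e^{-v^2/2}$. Let $j\ge2$, and write $r=r_j$, $\sigma=\sigma_j$, $u=R_{j-1}+2$. A cell $C$ of level $j-1$ has $\mu(C)\ge2e^{-u^2/2}$ by (2). Suppose that one of its children $C'=C\cap\{Z_j\in I\}$ has a $j$-th side of length $P[Z_j\in I]>2e^{-v^2/2}$.

Write $Z_j=rU+\sigma W$, where $U$ is a standard normal function of $Z_1,\ldots,Z_{j-1}$, and $W$ is standard normal and independent of them. Then

$$P[C,\ |U|\le u]\ge e^{-u^2/2},\qquad P[Z_j\in I,\ |Z_j|\le v]\ge e^{-v^2/2}.$$

For $|U|\le u$ and $|z|\le v$, the ratio of the conditional density of $Z_j$ at $z$ to its marginal density is at least

$$\exp\Big\{\frac{z^2}2-\frac{(|z|+ru)^2}{2\sigma^2}\Big\}\ge\exp\Big\{\frac{v^2}2-\frac{(v+ru)^2}{2\sigma^2}\Big\},$$

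because the left side does not increase with $|z|$. Multiplying the three bounds,

$$\mu(C')\ge\exp\Big\{-\frac{u^2}2-\frac{(v+ru)^2}{2\sigma^2}\Big\}=e^{-q_r(u,v)^2/2}. \tag{6}$$

But (2) and (5) give $\mu(C')\le2e^{-2}e^{-q_r(u,v)^2/2}$, a contradiction. ∎

## 4. Convergence of $f_\pi$ and its rate.

We begin with the plans of [2] for two covariates.

**Theorem 1.** Let $h=2$, and let $\rho$ be the correlation of $Z_1$ and $Z_2$. Let $k_1=k_2=k\to\infty$, with $n=n(k)$ such that $n/\log N\to\infty$.

(a) If $\rho^2<1/2$, then under (i) and (ii), $d_\pi\to0$ with probability one.

(b) If $\rho^2\ge1/2$, then under $P_0$, $\liminf d_\pi\ge1/8$ with probability one.

**Proof.** Since $N\ge k^2$, lemma 1 and the Borel–Cantelli lemma show that the partitions are almost surely balanced for all large $k$. In the same way the bound of lemma 2 holds for all large $k$. Put $\sigma=(1-\rho^2)^{1/2}$.

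(a) Here $R_2=\sqrt2R_1\to\infty$ and $1/\sigma<\sqrt2$. By (4), condition (5) eventually holds for each fixed $v$. So $\Delta\to0$, and lemma 2 applies.

(b) We show that balanced partitions have $\liminf\Delta\ge1/2$. Changing the sign of $Z_2$ if necessary, take $\rho>0$, so that $\rho\ge\sigma$. Let $C=\{Z_1>a\}$ be the highest cell of level 1, and let $C\cap\{Z_2\le s\}$ be its lowest child. By (2), $\Phi(-a)\le2/k$, so that $a\to\infty$. Also

$$\frac1{2k^2}\le P[Z_1>a,\ Z_2\le s]\le\frac2k\,\Phi\Big(\frac{s-\rho a}\sigma\Big).$$

Thus $\Phi((s-\rho a)/\sigma)\ge\Phi(-a)/8$. If $s\le-\epsilon$ for a fixed $\epsilon>0$, the left side is at most $\Phi(-a-\epsilon)=o(\Phi(-a))$, which is impossible for large $k$. Hence $\liminf s\ge0$. Since $\Delta\ge\Phi(s)$, lemma 3(a) completes the proof. ∎

Consistency can be restored by giving more groups to the later covariates. For a given order define

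$$b_0=0,\qquad b_j=q_{r_j}(b_{j-1},1),\qquad B=b_h^2 .$$

Then $b_1=1$, and by (4), $b_{j-1}/\sigma_j\le b_j\le(b_{j-1}+1)/\sigma_j$. Induction gives

$$\frac1{\det\Sigma}\le B\le\frac{h^2}{\det\Sigma}. \tag{7}$$

**Theorem 2.** For every $\Sigma$ and every order of sorting, there are plans, depending on $\Sigma$, which attain the exponent $B$.

**Proof.** Put $\delta=e^{-v^2/2}=N^{-1/(2+B)}$. Let $k_j$ be the least integer not below $\delta^{-(b_j^2-b_{j-1}^2)}$, let $n=[N/K]$, and use the first $nK$ observations. Then $R_j=b_jv+O(1)$ and $K\le2^h\delta^{-B}$. For large $N$ we have $n\ge2^{-h-1}\delta^{-2}$ and $nK\ge N/2$.

For fixed $0<\gamma<1$ and large $N$,

$$q_{r_j}(R_{j-1}+2,\gamma v)+2=v\,q_{r_j}(b_{j-1},\gamma)+O(1)\le R_j ,$$

since $q_{r_j}(b_{j-1},\gamma)<b_j$. By lemmas 1, 5 and 2, with probability tending to one the error is at most $2\delta^{\gamma^2}$ plus a constant multiple of $\delta\sqrt{\log N}$. Take $\gamma$ close to 1. ∎

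The exponent $B$ cannot be lowered in general.

**Theorem 3.** Let $\Sigma_{ij}=\rho^{|i-j|}$ with $1/\sqrt2\le\rho<1$. The natural order requires the exponent $B$, which is at least $(1-\rho^2)^{-(h-1)}$.

**Proof.** Here $r_j=\rho$ for $j\ge2$, and $\sigma=(1-\rho^2)^{1/2}\le\rho$. The bound on $B$ comes from (7).

Take a sequence of balanced partitions with $\Delta\to0$. Let $C_j=\{Z_i>t_i,\ i\le j\}$ be the cell reached by always taking the highest child. We show by induction on $j$ that, far enough along the sequence,

$$t_j\ge R_j-O(1),\qquad t_i\le\rho\,t_{i+1}\quad(i<j). \tag{8}$$

For $j=1$ this is lemma 4(b). Assume it for some $j<h$. The lowest child of $C_j$ lies in $\{Z_j\ge t_j,\ Z_{j+1}\le-t\}$. By (2), lemma 4(a) and (4),

$$R_{j+1}\ge q_\rho(t_j,t)\ge\frac{t_j+\rho t}\sigma\ge\frac{t_j}\rho+t. \tag{9}$$

Let $y=\max(t_{j+1},t_j/\rho)$. By (8), the point $z=y(\rho^j,\ldots,\rho,1)'$ lies in the closure of $C_{j+1}$. It is $y$ times the last column of $\Sigma_{j+1}$, so $z'\Sigma_{j+1}^{-1}z=y^2$. Lemma 4(b) gives $y\ge R_{j+1}-O(1)$.

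Since $t\to\infty$, (9) shows that eventually $y>t_j/\rho$. Therefore $y=t_{j+1}$, and (8) holds for $j+1$.

From (8) and (9),

$$R_{j+1}\ge q_\rho(R_j,t)-O(1),\qquad j=1,\ldots,h-1. \tag{10}$$

As $R_1\ge t$, it follows that $R_j\ge b_jt-O(1)$ for every $j$. Now apply lemma 3(b). ∎

We can now say exactly which numbers of groups are safe when $\Sigma$ is unknown.

**Corollary.** Consider a non-random sequence of plans with a fixed order, $N\to\infty$ and $n/\log N\to\infty$. Then $d_\pi\to0$ in probability for every $\Sigma$ and every distribution satisfying (i) and (ii) if and only if

$$k_1\to\infty\qquad\text{and}\qquad\frac{\log k_{j+1}}{\log k_j}\to\infty,\quad j=1,\ldots,h-1. \tag{11}$$

Under (11) and $P_0$, the error is at least $N^{-o(1)}$, even for independent covariates.

**Proof.** Condition (11) is equivalent to $R_1\to\infty$ together with $R_{j+1}/R_j\to\infty$ for all $j<h$. It therefore implies (5) eventually for each fixed $v$, and sufficiency follows from lemmas 1, 5 and 2.

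Conversely, suppose that $d_\pi\to0$ in probability under $P_0$ with $\Sigma$ as in theorem 3. By lemmas 1 and 3(a), there are balanced partitions of the given types with $\Delta\to0$. By (3), (4) and (10), $R_1\to\infty$ and $\liminf R_{j+1}/R_j\ge(1-\rho^2)^{-1/2}$. Let $\rho\to1$.

Finally, (11) gives $k_1=N^{o(1)}$, while $\Delta\ge1/k_1$ always. ∎

## 5. A lower bound for every order of sorting.

Theorem 3 uses strong correlations and one particular order. We now dispense with both.

Call a symmetric matrix with zero diagonal and all other entries $\pm1$ a *sign matrix*. The following lemma is a one-sided relative of Kashin's theorem [13]. It is proved by the usual method of approximating by sparse vectors and taking a net.

**Lemma 6.** There is an absolute constant $0<\alpha<1/240$ such that a proportion tending to one of the $h\times h$ sign matrices $S$ have the following properties.

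(a) $\|S\|\le3\sqrt h$.

(b) For every index $l$ and every $x\in\mathbb R^h$ with $x_l=0$, $\|x\|_2=1$ and $\|x\|_1\le\alpha\sqrt h$, at least $h/30$ indices $i$ satisfy $S_{li}(Sx)_i\le-1/4$.

**Proof.** Choose $S$ at random. Property (a) is the theorem of Füredi and Komlós.

Let $s$ be the least integer not below $\beta h$, where $0<\beta\le1/10$ will be fixed shortly. Fix $l$, a set $J$ of $s$ indices not containing $l$, and a unit vector $y$ supported on $J$. The variables

$$\xi_i=S_{li}(Sy)_i,\qquad i\notin J\cup\{l\},$$

depend on disjoint sets of entries, and so are independent. They are symmetric, with $E\xi_i^2=1$ and $E\xi_i^4\le3$. By the Paley–Zygmund inequality,

$$P[\xi_i\le-\tfrac12]\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.$$

For large $h$ there are at least $4h/5$ of these variables, so the expected number not exceeding $-1/2$ is at least $3h/40$. By Hoeffding's theorem, that number is at least $h/20$ except with probability at most $e^{-h/800}$.

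For each $J$ take a $(1/200)$-net of the unit sphere of $\mathbb R^J$ with at most $401^s$ points. The number of triples $(l,J,y)$ with $y$ in the net is at most $h(401eh/s)^s$. Fix $\beta$ so small that this is at most $e^{h/1600}$ for large $h$. With probability tending to one, (a) holds and every triple has at least $h/20$ indices with $\xi_i\le-1/2$.

Put $\alpha=\sqrt\beta/400$, and let $l$ and $x$ be as in (b). Let $J$ consist of the $s$ indices other than $l$ with the largest $|x_i|$, and let $x_J$ be the restriction of $x$ to $J$. Outside $J$ we have $|x_i|\le\|x\|_1/s$. Hence

$$\|x-x_J\|_2\le\|x\|_1/\sqrt s\le1/400 .$$

Thus $x_J/\|x_J\|_2$ is within $1/200$ of $x$, and some point $y$ of the net is within $1/100$ of $x$. By (a), at most $16\cdot9h/10^4$ coordinates of $S(x-y)$ exceed $1/4$ in absolute value. Since $1/20-0.0144>1/30$, (b) follows. ∎

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $h\ge60$, let $S$ be a sign matrix satisfying (a) and (b) of lemma 6, and let $0<\theta\le1/6$. Then

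$$\Sigma=I+\theta h^{-1/2}S$$

is a correlation matrix with eigenvalues in $[1-3\theta,1+3\theta]$, and:

(a) The set of all $h!$ orders requires the exponent $\exp(c\theta^4h)$.

(b) Suppose that $c\theta^4h>1$, that $k_1=\cdots=k_h=k\to\infty$, and that $n=n(k)$ satisfies $n/\log N\to\infty$. Then for every order, $\liminf d_\pi>0$ with probability one under $P_0$.

**Proof.** The statement about eigenvalues follows from lemma 6(a). The properties in lemma 6 survive any renumbering of the covariates, and there are finitely many orders. We may therefore work with the natural order.

Take a balanced partition with $\Delta<1/2$. Fix $j$ with $59h/60\le j<h$, and put $l=j+1$. We shall find a cell of level $j$ on which $Z_l$ is pushed far to the right, so that very many children are needed before the lowest of them can lie to the left of zero.

At each level $i\le j$, take the highest child if $S_{li}=1$ and the lowest if $S_{li}=-1$. This leads to a corner cell with closure

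$$C=\{z\in\mathbb R^j:\ S_{li}z_i\ge t_i,\ i=1,\ldots,j\},\qquad t_i\ge t>0 .$$

Let $z^*$ minimize $z'\Sigma_j^{-1}z$ on $C$, and let $y^2>0$ be the minimum. Put $\lambda=\Sigma_j^{-1}z^*$, extended by zeros to a vector in $\mathbb R^h$. Since $C$ is convex,

$$\sum_{i\le j}\lambda_i(z_i-z_i^*)\ge0\qquad\text{for all } z\in C. \tag{12}$$

Adding $S_{li}$ to the $i$-th coordinate of $z^*$ gives another point of $C$. So (12) shows that $S_{li}\lambda_i=|\lambda_i|$.

Since $\lambda'\Sigma\lambda=y^2$, the variable $U=\lambda'Z/y$ is standard normal, and by (12), $U\ge y$ on $C$. Also $y\le2\|\lambda\|_2$. With $x=\lambda/\|\lambda\|_2$, we obtain

$$\operatorname{corr}(U,Z_l)=\frac{\theta}{y\sqrt h}\sum_{i\le j}S_{li}\lambda_i=\frac{\theta\|\lambda\|_1}{y\sqrt h}\ge\frac{\theta\|x\|_1}{2\sqrt h}. \tag{13}$$

We claim that, whatever the thresholds $t_i$ may be,

$$\|x\|_1\ge\alpha\theta\sqrt h. \tag{14}$$

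This is clear if $\|x\|_1>\alpha\sqrt h$. Otherwise lemma 6(b) gives at least $h/30$ indices with $S_{li}(Sx)_i\le-1/4$. At least $h/60$ of them satisfy $i\le j$, because $h-j\le h/60$. For each of these, the equation $z_i^*=(\Sigma\lambda)_i$ gives

$$0\le\frac{S_{li}z_i^*}{\|\lambda\|_2}=|x_i|+\frac\theta{\sqrt h}\,S_{li}(Sx)_i\le|x_i|-\frac\theta{4\sqrt h}.$$

Summing, $\|x\|_1\ge\theta\sqrt h/240$. This proves (14).

By (13) and (14), the correlation of $U$ and $Z_l$ is at least $\kappa=\alpha\theta^2/2$, which does not depend on $h$. The lowest child of $C$ lies in $\{U\ge y,\ Z_l\le0\}$. By (2) and lemma 4(a), $R_{j+1}\ge q_\kappa(y,0)$. By lemma 4(b), $y\ge R_j-O(1)$. Therefore

$$R_{j+1}\ge(1-\kappa^2)^{-1/2}R_j-O(1),\qquad 59h/60\le j<h. \tag{15}$$

A different cell was used for each $j$, but (15) involves only the numbers $k_1,\ldots,k_h$. So these $[h/60]$ inequalities can be combined. With (3), they show that as $\Delta\to0$,

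$$\liminf R_h^2/t^2\ge(1-\kappa^2)^{-[h/60]}\ge\exp(\kappa^2h/120).$$

Lemma 3(b) gives (a), with $c=\alpha^2/480$.

For (b), we have $R_j^2=2j\log k$. If balanced partitions with equal $k_j$ could have $\Delta\to0$, then (3) and (15) with $j=h-1$ would give $h/(h-1)\ge1/(1-\kappa^2)$, that is, $\kappa^2h\le1$. But $\kappa^2h=120c\theta^4h>1$. So $\Delta$ is bounded away from zero over all such partitions. Lemmas 1 and 3(a), with the Borel–Cantelli lemma, complete the proof. ∎

For these matrices, theorem 2 and (7) give an attainable exponent of at most $h^22^h$. For fixed $\theta$, the logarithm of the best exponent of the nested scheme therefore lies between two positive multiples of $h$. We have not tried to make $c$ large.

## 6. The minimax rate, and a nested partition which attains it.

It remains to separate the loss due to the scheme from the difficulty of the problem. Define

$$D^*=\max_{\epsilon\in\{-1,1\}^h}\epsilon'\Sigma^{-1}\epsilon .$$

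That a vanishing design density slows the minimax rate through the probabilities of small neighborhoods is known; see Gaïffas [9] for one covariate. The next lemma computes those probabilities.

**Lemma 7.** Every cube of side $\delta$ in $[0,1]^h$ has probability at least $(\delta/2)^{D^*}$. At a suitable vertex of $[0,1]^h$, the cube of side $\delta$ has probability at most $\delta^{D^*-o(1)}$ as $\delta\to0$.

**Proof.** Let $e^{-v^2/2}=\delta/2$. On a part of the cube of volume at least $(\delta/2)^h$, all the $z_i=\Phi^{-1}(x_i)$ lie in $[-v,v]$. The density of $X$ is

$$(\det\Sigma)^{-1/2}\exp\{-z'(\Sigma^{-1}-I)z/2\}.$$

The diagonal entries of $\Sigma^{-1}$ are at least 1, so the quadratic form is convex in each coordinate separately. Its maximum on $[-v,v]^h$ is thus taken at a vertex, and equals $v^2(D^*-h)$. As $\det\Sigma\le1$, the density on this part is at least $(\delta/2)^{D^*-h}$. This proves the first statement.

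Let $\epsilon$ attain $D^*$, and put $\lambda=\Sigma^{-1}\epsilon$. Reversing the sign of $\epsilon_i$ cannot increase $\epsilon'\Sigma^{-1}\epsilon$, whence $\epsilon_i\lambda_i\ge(\Sigma^{-1})_{ii}>0$. Let $\Phi(-a)=\delta<1/2$. On the cube $\{\epsilon_iZ_i\ge a\text{ for all }i\}$ we have $\lambda'Z\ge aD^*$, and $\lambda'Z$ has variance $D^*$. The probability of this cube is therefore at most $e^{-a^2D^*/2}=\delta^{D^*-o(1)}$. ∎

We modify the scheme as follows. Put

$$\delta=(\log N/N)^{1/(2+D^*)},\qquad n=[N(\delta/2)^{D^*}/8],$$

and discard the last few observations so that the number remaining is a multiple of $n$. In a cell of level $j-1$ holding $mn$ observations, call the order statistics of $X_j$ of ranks $n,2n,\ldots,(m-1)n$ the *candidates*.

For $j<h$, go through the candidates from left to right. Cut at a candidate if it is at distance at least $\delta$ both from the preceding cut (initially 0) and from 1. For $j=h$, cut at all the candidates. Every final cell then holds exactly $n$ observations. Let $f^*$ be the cellwise order statistic of rank $[np]$.

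**Theorem 5.** Fix $\Sigma$.

(a) Uniformly under (i)–(iii), the uniform error of $f^*$ is at most a constant multiple of $(\log N/N)^{1/(2+D^*)}$, with probability tending to one.

(b) No sequence of estimates attains an exponent $D$ with $0\le D<D^*$.

**Proof.** (a) The number $n$ is of order $\delta^{-2}\log N$, and at least $N/2$ observations are kept. By lemmas 1 and 7, with probability tending to one every open cube of side $\delta$ in $[0,1]^h$ holds at least $2n$ of them. We work on this event.

Suppose that a cell of level $j-1$ has all its sides at least $\delta$. Its candidates divide it into pieces holding $n$ observations each. No such piece can contain an open cube of side $\delta$, so each has $j$-th side less than $\delta$.

For $j<h$, a cut $a$ (or $a=0$) with $1-a>3\delta$ is consequently followed by another cut in $[a+\delta,a+2\delta]$. So the children have $j$-th sides between $\delta$ and $3\delta$. For $j=h$ these sides are less than $\delta$. By induction $\Delta\le3\delta$. Lemma 2, in which $\eta$ is now of order $\delta$, gives (a).

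(b) Let $x_0$ be the vertex in lemma 7, and put $u=N^{-1/(2+D^*)-\zeta}$ with $\zeta>0$. Consider $Y=g(X)+\xi$ with standard normal noise, where either $g=0$ or $g(x)=\max(0,u-\|x-x_0\|_\infty)$. Both distributions satisfy (i)–(iii). The Kullback–Leibler divergence between the two laws of the sample is at most $Nu^{2+D^*-o(1)}$, which tends to zero. The two quantile functions differ by $u$ at $x_0$. Hence any estimate has error at least $u/2$, with probability at least $1/2-o(1)$, under one of them. Since $\zeta$ is arbitrary, (b) follows. ∎

For $h=2$ we have $B=D^*=2/(1-|\rho|)$, so a proper choice of $k_1$ and $k_2$ already gives the minimax exponent.

For the matrices of theorem 3, $D^*=1+(h-1)(1+\rho)/(1-\rho)$. With $\rho=0.8$, the two exact exponents compare as follows.

| $h$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Minimax, $D^*$ | 10 | 19 | 37 | 82 |
| Best plan in the natural order, $B$ (rounded) | 10 | 45 | 493 | 96,000 |

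For the matrices of theorem 4, $D^*\le h/(1-3\theta)\le2h$, while every order of sorting requires the exponent $\exp(c\theta^4h)$.

## REFERENCES.

[1] Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

[2] Bhattacharya, P. K. (1962). On an analog of regression analysis. Institute of Statistics, University of North Carolina, Mimeo Series No. 335.

[3] Borell, C. (1982). Positivity improving operators and hypercontractivity. Math. Z. 180, 225–234.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375.

[5] Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

[6] Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

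[7] Chaudhuri, P. and Loh, W.-Y. (2002). Nonparametric estimation of conditional quantiles using quantile regression trees. Bernoulli 8, 561–576.

[8] Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. Combinatorica 1, 233–241.

[9] Gaïffas, S. (2004). Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.

[10] Gessaman, M. P. (1970). A consistent nonparametric multivariate density estimator based on statistically equivalent blocks. Ann. Math. Statist. 41, 1344–1346.

[11] Hashorva, E. and Hüsler, J. (2003). On multivariate Gaussian tails. Ann. Inst. Statist. Math. 55, 507–522.

[12] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

[13] Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 334–351.

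[14] Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. Ann. Statist. 24, 687–706.

[15] Mahalanobis, P. C. (1960). A method of fractile graphical analysis. Econometrica 28, 325–351.

[16] Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel J. Math. 154, 299–336.

[17] Nobel, A. (1996). Histogram regression estimation using data-dependent partitions. Ann. Statist. 24, 1084–1105.
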